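# A SHORT PROOF OF THE 1-SPARSE ROBUST ACS THEOREM, WITH AN EXTENSION TO LARGER SUPPORTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Fix $1\le k\le p$, and write $S_{p,k}$ for the vectors of $\mathbb R^p$ with at most $k$ nonzero entries. Throughout, $A,B\in\mathbb R^{m\times p}$, $\varepsilon,\delta\in(0,1)$ and $\alpha:=\sqrt{1-\delta}$. Unmarked norms are Euclidean.

**Definition 1.** *The matrix $A$ has $(2k,\delta)$-lower-RIP if $\|Ax\|\ge\alpha\|x\|$ for every $2k$-sparse $x$.*

**Conjecture 1** (Hillar and Rhea [5])**.** *Suppose that $A$ has $(2k,\delta)$-lower-RIP and that $f:S_{p,k}\to S_{p,k}$ obeys*

$$\|Aa-Bf(a)\|\le\varepsilon\qquad(a\in S_{p,k},\ \|a\|\le1).\tag{1}$$

*Then, for some permutation matrix $P$ and diagonal matrix $D$, every such $a$ has $\|f(a)-PDa\|\le2\varepsilon/\alpha$.*

**Definition 2.** *Put $\|M\|_{\rm restricted}:=\max\{\|Ma\|:a\in S_{p,k},\ \|a\|=1\}$. For $k=1$ this is the length of the longest column of $M$.*

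The main theorem of [5] recovers the dictionary when $k=1$. Here it is, with $\varepsilon$ improved to $\varepsilon^2$ in its second half.

**Theorem 1.** *Suppose that $k=1$, that $A$ has $(2,\delta)$-lower-RIP, and that $\varepsilon<\alpha/\sqrt2$. Suppose that $f:S_{p,1}\to S_{p,1}$ obeys*

$$\|Ae_i-Bf(e_i)\|\le\varepsilon\qquad(i\in[p]).\tag{2}$$

*Then some permutation matrix $P$ and invertible diagonal matrix $D$ satisfy*

$$\|A-BPD\|_{\rm restricted}\le\varepsilon.\tag{3}$$

*If $A$ and $B$ have unit columns, $D$ can be chosen so that also, for a diagonal matrix $J$ of signs,*

$$\|J-D\|_{\rm spectral}\le\varepsilon^2<\varepsilon,\qquad\|D^{-1}\|_{\rm spectral}\le\frac1{1-\varepsilon^2}<\frac1{1-\varepsilon}.\tag{4}$$

*Proof.* Let $F$ be the $p\times p$ matrix with columns $f(e_i)$. For every nonzero 2-sparse $x$,

$$\|Ax-BFx\|\le\varepsilon\|x\|_1\le\varepsilon\sqrt2\,\|x\|<\|Ax\|,\tag{5}$$

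so $Fx\ne0$. The columns of $F$ are therefore nonzero and lie on different coordinate axes. That is, $F=PD$, and (3) is (2).

For unit columns, replace the $i$-th diagonal entry of $D$ by the least squares coefficient $d_i=\langle Ae_i,BPe_i\rangle$. This preserves (3), and the squared error in column $i$ becomes $1-d_i^2$. Hence $1-\varepsilon^2\le d_i^2\le|d_i|\le1$, which gives (4) with $J_{ii}=\operatorname{sign}d_i$. □

The closest earlier proofs are those of [5] and of Garfinkle and Hillar [4], which are noisy versions of an argument found in Hillar and Sommer [6]. Both write $f(e_i)=c_ie_{\pi(i)}$ and exclude $c_i=0$ by one contradiction. They then exclude $\pi(i)=\pi(j)$ by a second, in which two error bounds are rescaled and combined to eliminate a column of $B$. The single estimate (5) replaces both arguments, and no test vector has to be built. The estimate itself is a standard perturbation bound, which [4] applies to $BPD$ once $P$ and $D$ are known. The point here is that it also produces them.

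The least squares step is what makes (4) strict. The matrix $D$ used in [5] gives $\|J-D\|_{\rm spectral}=\varepsilon$ when $A=B=J=I$ and $f(e_i)=(1-\varepsilon)e_i$.

Theorem 1 needs nothing from the rest of this note. The remaining sections use the same observation to complete, for every $k<p$ and sufficiently small $\varepsilon$, the program that [5] begins for $k=2$. For unit columns, this gives Conjecture 1 with a larger constant, below a noise threshold. The constant and the threshold depend only on $k$ and $\delta$. A closing example shows that the conjectured constant is false for $k=3$.

Stability for general $k$ is due to Garfinkle and Hillar [4]. Their proof uses Friedrichs angles and an estimate from the theory of alternating projections, neither of which appears below. Their theorem also covers finite samples, smaller families of supports and oversized $B$, which are not treated here. Nelson, Karaletsos and Locatello [7] prove a related result with an isometry hypothesis on both dictionaries.

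## 2. Larger Supports

In Sections 2 and 3, $A$ has $(2k,\delta)$-lower-RIP and $B$ is arbitrary. Put

$$\kappa:=\|A\|_{\rm restricted}/\alpha\ge1.$$

A *support* is a $k$-element subset of $[p]$. For a support $T$, let $\mathbb R^T:=\operatorname{span}\{e_j:j\in T\}$ and $V_T:=B\,\mathbb R^T$, and let $Q_T$ be the orthogonal projection onto $V_T$.

**Definition 3.** *A support $T$ explains a support $S$ up to error $E$ if $\operatorname{dist}(Ax,V_T)\le E\|x\|$ for all $x\in\mathbb R^S$.*

The argument of (5) shows that explanations can be reversed.

**Lemma 1.** *Suppose that $T$ explains $S$ up to error $E<\alpha$. Then $\dim V_T=k$, and for each $v\in V_T$ there is an $x\in\mathbb R^S$ with $\|Ax-v\|\le E\|x\|$.*

*Proof.* For nonzero $x\in\mathbb R^S$ we have $\|Ax-Q_TAx\|\le E\|x\|<\|Ax\|$, so $Q_TAx\ne0$. Thus $Q_TA:\mathbb R^S\to V_T$ is injective. Since $\dim V_T\le k$, it is bijective, and we take $x$ to be the preimage of $v$. □

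For $k=2$, explanations are used in [5, Theorem 3] to compare $\wedge^2A$ with $\wedge^2B$. A count of incidences, in the spirit of [4], compares $A$ with $B$ directly.

**Theorem 2.** *Suppose that $k<p$ and that each support $S$ is explained by a support $\tau(S)$ up to error $E\le\alpha/(4\sqrt k)$. Then, for some permutation matrix $P$ and invertible diagonal matrix $D$, every column of $A-BPD$ has length at most $3\sqrt k\,\kappa E$. Consequently $\|A-BPD\|_{\rm restricted}\le3k\kappa E$.*

*Proof.* For $j\in[p]$ let $H_j:=\{S:j\in\tau(S)\}$, and suppose that this family is nonempty. By Lemma 1, $Be_j\neq0$, and each $S\in H_j$ has a nonzero $x^S\in\mathbb R^S$ with $\|Ax^S-Be_j\|\le E\|x^S\|$. Let $x$ be a longest one of these vectors. Then

$$\alpha\|x-x^S\|\le\|Ax-Ax^S\|\le2E\|x\|\qquad(S\in H_j),$$

and so

$$|x_l|\le\frac{2E}{\alpha}\|x\|\le\frac{\|x\|}{2\sqrt k}\quad\text{whenever some }S\in H_j\text{ omits }l.\tag{6}$$

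Some coordinate of $x$, with index $\sigma(j)$ say, has absolute value at least $\|x\|/\sqrt k$. By (6), every member of $H_j$ contains $\sigma(j)$.

It follows that $|H_j|\le\binom{p-1}{k-1}$ for all $j$. But

$$\sum_j|H_j|=k\binom pk=p\binom{p-1}{k-1},$$

so each $H_j$ consists of *all* the supports containing $\sigma(j)$. In other words, $\tau(S)=\sigma^{-1}(S)$. The numbers $|\sigma^{-1}(i)|$ therefore sum to $k$ over every support. As $k<p$, exchanging one index for another shows that they are all equal, and hence equal to 1. So $\sigma$ is a permutation.

Fix $j$ and its vector $x$, and write $x=x_ie_i+y$ with $i=\sigma(j)$. As $k<p$, the bound (6) applies to every $l\ne i$. Thus

$$\|y\|\le\frac{2E\sqrt{k-1}}{\alpha}\|x\|\le\frac{\|x\|}2,\qquad|x_i|\ge\frac{\sqrt3}2\|x\|,$$

and

$$\Big\|Ae_i-\frac{Be_j}{x_i}\Big\|\le\frac{\|Ax-Be_j\|+\|Ay\|}{|x_i|}\le\frac2{\sqrt3}\big(1+2\kappa\sqrt{k-1}\big)E\le3\sqrt k\,\kappa E,$$

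where we used $1+2\sqrt{k-1}\le\sqrt{5k}$. Set $Pe_i=e_j$ and $D_{ii}=1/x_i$. The last assertion follows from $\|a\|_1\le\sqrt k\,\|a\|$ on $S_{p,k}$. □

## 3. One Color per Support

Condition (1) lets different points of $\mathbb R^S$ use different supports of $B$, called colors in [5]. We show that one color suffices, at the cost of a larger error. The tool is the sign argument from Bang's solution of the plank problem [2].

**Lemma 2.** *Suppose that $M_1,\dots,M_n$ are linear maps from $\mathbb R^k$ to $\mathbb R^m$ and that $K\subset\mathbb R^k$ is a closed ball of radius $r$. Then some $a\in K$ has $\|M_ta\|\ge\frac rn\|M_t\|_{\rm spectral}$ for all $t$.*

*Proof.* Let $u_t$ be a unit top right singular vector of $M_t$, so that $\|M_ta\|\ge\|M_t\|_{\rm spectral}|\langle a,u_t\rangle|$ for all $a$. Let $z$ be the center of $K$. Choose a longest vector $a$ of the form $z+\frac rn\sum_t\pm u_t$, and absorb the signs into the $u_t$. Expanding $\|a\|^2\ge\|a-\frac{2r}nu_t\|^2$ gives $\langle a,u_t\rangle\ge r/n$. □

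The next proof takes from [5] the idea of avoiding small coordinates. Its final count is a noisy analogue of the one in [6, Theorem 2], which builds on [1].

**Theorem 3.** *Put $L:=(17\sqrt k\,\kappa)^k$. Suppose that $f:S_{p,k}\to S_{p,k}$ obeys (1) with $\varepsilon\le\alpha/(32kL)$. Then every support is explained by some support up to error $E:=4\sqrt k\,L\varepsilon$.*

*Proof.* Put $\eta:=2\sqrt k\,\varepsilon$, so that $\eta\le\alpha/16$ and $E=2L\eta\le\alpha/(8\sqrt k)$. Let $K_S$ be the closed ball in $\mathbb R^S$ of radius $1/2$ about $\sum_{i\in S}e_i$. Its points have length at most $2\sqrt k$, and they lie at distance at least $1/2$ from $\mathbb R^{S'}$ for every support $S'\ne S$.

Say that $T$ *touches* $S$ if $\operatorname{dist}(Aa,V_T)\le\eta$ for some $a\in K_S$. By (1), applied to $a/(2\sqrt k)$, every $a\in K_S$ witnesses this for some $T$.

(a) *Each $T$ touches at most $L$ supports.* Take one witness $a$ for each support that $T$ touches. The points $Q_TAa\in V_T$ have length at most $2\sqrt k\,\kappa\alpha$ and mutual distances at least $\alpha/2-2\eta\ge\alpha/4$. The open balls in $V_T$ of radius $\alpha/8$ about them are disjoint. Comparing volumes bounds their number by $(1+16\sqrt k\,\kappa)^k\le L$.

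(b) *If at most $L$ supports touch $S$, one of them explains $S$ up to error $E$.* Apply Lemma 2 to $K_S$ and the maps $M_T:=(I-Q_T)A|_{\mathbb R^S}$, where $T$ touches $S$. The resulting point is a witness for some $T$, and then $\|M_T\|_{\rm spectral}\le2L\eta=E$.

(c) *If $T$ explains $S$ up to error $E$, it touches no $S'\ne S$.* Suppose that $a\in K_{S'}$ is a witness. Lemma 1, applied to $Q_TAa$, gives $x\in\mathbb R^S$ with

$$\alpha\|x-a\|\le\eta+E\|x\|\le\eta+2\sqrt k\,E+E\|x-a\|\le\frac{5\alpha}{16}+\frac\alpha8\|x-a\|.$$

Then $\|x-a\|\le5/14<1/2$, which is impossible.

Call $S$ *good* if some $T$ both touches it and explains it up to error $E$, and *bad* otherwise. By (c), each good support has its own $T$ that touches nothing else. So if there are $u\ge1$ bad supports, at most $u$ supports $T$ touch a bad one. By (a), some bad support is then touched at most $L$ times, contradicting (b). □

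## 4. Back to the Conjecture

**Theorem 4.** *Suppose that $k<p$, that $A$ has $(2k,\delta)$-lower-RIP, and that $f:S_{p,k}\to S_{p,k}$ obeys (1). With $\kappa$ and $L$ as above, suppose that*

$$\gamma:=12k^{3/2}\kappa L\varepsilon\le\alpha/3.$$

*Then some permutation matrix $P$ and invertible diagonal matrix $D$ satisfy*

$$\|A-BPD\|_{\rm restricted}\le\gamma,\qquad\|D^{-1}P^{\top}f(a)-a\|\le2\gamma/\alpha$$

*for all $a\in S_{p,k}$ with $\|a\|\le1$. If $A$ and $B$ have unit columns, then also $\|f(a)-PDa\|\le3\gamma/\alpha$.*

*Proof.* Theorems 3 and 2 apply and give the first bound. The passage to codes is like that of [5, Lemma 1]. The vector $c:=D^{-1}P^{\top}f(a)$ is $k$-sparse, so

$$\alpha\|c-a\|\le\|(A-BPD)c\|+\|Bf(a)-Aa\|\le\gamma\|c-a\|+\gamma+\varepsilon.$$

Since $\gamma\le\alpha/3$ and $\varepsilon\le\gamma/3$, we get $\|c-a\|\le2\gamma/\alpha$. For unit columns, the first bound gives $|D_{ii}|\le1+\gamma\le4/3$. The last claim now follows from $f(a)-PDa=PD(c-a)$. □

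Unit columns force $\kappa\le\sqrt k/\alpha$, so in that case the threshold and the constants can be taken to depend only on $k$ and $\delta$. The constants grow quickly with $k$ and are not claimed to be optimal. The hypothesis $k<p$ is needed, because for $k=p=m$ every invertible $B$ admits an exact $f$.

The constant $2/\alpha$ of Conjecture 1 is unattainable, even for orthogonal matrices and arbitrarily small $\varepsilon$.

**Example.** Take $k=3$, $m=p=4$, $\delta=1/10$ and $A=I$. Let $B$ rotate the plane

$$W=\{a:a_1+a_2+a_3=0,\ a_4=0\}$$

through a small angle $t>0$ and fix $W^\perp$ pointwise. Put $\varepsilon=\sqrt{2/3}\,t$. Each $e_i$ has a component in $W$ of length at most $\sqrt{2/3}$, so $\|Be_i-e_i\|\le\varepsilon$.

A unit vector $a\in W$ has $B^{\top}a=(\cos t)a+(\sin t)a'$, where $a'\in W$ is a unit vector orthogonal to $a$. For such $a$, set $f(a)=B^{\top}a+\varepsilon a'$. For any other $a\in S_{4,3}$, choose $i$ with $a_i=0$, and let $f(a)$ be $B^{\top}a$ with its $i$-th coordinate set to zero. That coordinate was $\langle a,Be_i-e_i\rangle$. In both cases $f(a)$ is 3-sparse and (1) holds.

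If $P\ne I$, some $PDe_i$ is orthogonal to $e_i$. Since $\|f(e_i)-e_i\|\le2\varepsilon$, this gives $\|f(e_i)-PDe_i\|\ge1-2\varepsilon$. If $P=I$, let $a\in W$ be a unit eigenvector of the compression of the symmetric matrix $D$ to $W$. Then $\langle Da,a'\rangle=0$, so

$$\|f(a)-Da\|\ge\sin t+\varepsilon=\big(1+\sqrt{3/2}+o(1)\big)\varepsilon\qquad(t\to0).$$

As $1+\sqrt{3/2}>2.2>2/\alpha$, Conjecture 1 fails for all small $t$. The ratio $\sqrt{3/2}$ is the distance constant of the $3\times3$ diagonal matrices [3], which suggested the example.
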